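\documentclass[11pt,a4paper]{article}
\usepackage{amsthm,amsmath,amssymb}
\usepackage[T1]{fontenc}
\usepackage[authoryear,round]{natbib}
\usepackage{algorithm,algorithmic}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{assum}{Assumption}
\newtheorem{example}{Example}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\err}{err}
\DeclareMathOperator{\supp}{supp}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\U}{\mathbb{U}}
\newcommand{\one}{\mathbf{1}}

\title{Which properties of hidden communities can be learned?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider a network in which each user's activity is observed once, through additive noise of unknown distribution, while an adversary sets the activities of all active users. As in the work of Langovoy, Gotmare and Jaggi, we assume only that some neighborhood of $k\gg\log n$ users is inactive. We characterize the global (Lipschitz) properties of the hidden communities that can be learned in this model. A property is learnable under every noise of finite variance if and only if it can be estimated from an exact poll of a vanishing random fraction of the users. Thus neither the unknown noise nor the adversary reduces the class of learnable properties. They do limit the accuracy, and we find this limit. On every graph, for $(\log n)^{1+\gamma}\le k=o(n)$, the minimax error for the fraction of active users is $\exp\{-(2+o(1))\sqrt{(\log k)/\sigma}\}$, where $\sigma$ is the noise level in units of the activity gap. Finally, we determine the bounded-degree networks whose entire activity pattern can be reconstructed up to approximate isomorphism. They include planar networks and lattices.
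\end{abstract}

\section{Introduction}\label{sec:intro}

Suppose that the users of a large network are either active or inactive with respect to some topic, and that a third-party crawler reports one noisy activity value per user. The distribution of the crawler's errors is unknown. The active users follow a leader who knows our algorithm and adjusts their activities to mislead it. When the noise is strong, no individual user can be classified reliably. What can still be learned about the communities?

This model is due to \citet{LGJ}, whose stated aim was to learn as much as possible about the true activities. They showed that one inactive neighborhood of size $k\gg\log n$, at an unknown location, suffices to estimate the baseline activity of inactive users under bounded noise. Most questions about communities concern something else: how many users are active, how many groups they form, how strongly the two camps are linked, or what shapes the groups have.

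We give a necessary and sufficient condition for such quantities to be learnable. The condition does not mention noise or adversaries. It asks only whether the quantity could be estimated by interviewing a tiny random fraction of the users and receiving truthful answers.

\subsection{Distinctive features of our results}

We assume nothing about the noise beyond a finite variance. It may be discrete, asymmetric or heavy-tailed, and its characteristic function may vanish outside a short interval, so that ordinary deconvolution is impossible. The adversary may use arbitrarily large activities. The property of interest need not be local, symmetric or smooth.

\medskip\noindent The main \textbf{contributions} are the following.
\begin{list}{--}{\leftmargin=1em}
\item \emph{Which properties.} A global property can be learned from the crawler exactly when it can be estimated from a vanishing poll (Theorem~\ref{thm:main}). The proof converts any estimator for polls into an estimator for the crawler's output. As a special case, it characterizes the $\ell_1$-Lipschitz functionals of a bounded Gaussian mean that can be estimated at every noise level.
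\item \emph{How accurately.} We bound the loss in this conversion and prove a lower bound for every nondegenerate property (Theorem~\ref{thm:rate}). For the size of the active population the bounds match, including the constant in the exponent. This constant comes from a sharp inequality: a characteristic function with variance $\sigma^2$ is nonzero on a set of measure at least $2\pi/\sigma$.
\item \emph{On which networks.} Among networks of bounded degree, we characterize those on which all structural properties are learnable. On these networks, the whole activity pattern can be reconstructed up to approximate isomorphism (Theorem~\ref{thm:graphs}).
\end{list}

\subsection{Related work}

The model and the idea of locating inactive users by a neighborhood scan come from \citet{LGJ}. Estimation of a baseline among shifted observations is well understood for Gaussian noise \citep{CDRV,KG}. \citet{DIKL} treat a general known noise law and two-sided shifts, and observe that band-limited noise rules out consistency there. The proportion of shifted observations has been studied for known or parametric noise, for example by \citet{CJ}, \citet{GES} and \citet{BVJ}. Deconvolution with unknown noise typically uses a labeled noise sample and a characteristic function without zeros \citep{Joh}. These works concern the distribution of the shifts. They do not address general functions of the vector of shifts.

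Several of our tools have precedents. Replacing hidden symbols by unbiased scores is standard for a known channel, as in universal denoising \citep{DUDE}. Noise and erasures have been compared for entropy and for decoding by \citet{Sam} and \citet{HSS}. Our comparison concerns estimators and uses only the Hoeffding decomposition. Polls are a form of sample-based property testing \citep{GR16}. Analytic continuation has been used for deconvolution under a support constraint \citep{Mei}, and extremal problems for bounded analytic functions give minimax rates in population recovery \citep{PSW}.

\citet{Boh} found the least variance of a law whose characteristic function is supported in a given interval. Lemma~\ref{lem:bohman} extends this result to arbitrary sets of a given measure. \citet{KR} obtained the analogous extension for Tur\'an's problem, and we borrow from them the idea of seeking a lattice that avoids the set. \citet{NS} proved that local statistics determine a hyperfinite graph up to a few edits. The positive part of Theorem~\ref{thm:graphs} follows their idea of counting small pieces. The condition that turns out to be necessary and sufficient here is weaker than hyperfiniteness.

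Section~\ref{sec:model} gives the model, Section~\ref{sec:est} the estimator, and Section~\ref{sec:results} the main theorems. Section~\ref{sec:examples} discusses examples and computation. Proofs are in the Appendix.

\section{Formulation: model, adversaries and polls}\label{sec:model}

Let $G_n=(V,E)$ be a known graph with $n$ vertices. We observe
\begin{equation}\label{eq:model}
X_v=a+x_v+\varepsilon_v,\qquad v\in V.
\end{equation}
The baseline $a$ is unknown. The excess activity $x_v$ is zero for inactive vertices and positive for active ones. The $\varepsilon_v$ are independent, with an unknown common law of mean zero and variance at most $\sigma^2$. We write $H$ for the law of $a+\varepsilon_v$, and identify laws with their distribution functions.

For each vertex, fix a set of $k=k(n)$ nearest vertices, and let $\mathcal B$ be the collection of these sets. We will use only that $\mathcal B$ consists of at most $n$ sets of size $k$. The following assumption of \citet{LGJ} is in force throughout.

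\begin{assum}\label{ass}
Some unknown $B_0\in\mathcal B$ contains only inactive vertices, and $k/\log n\to\infty$.
\end{assum}

The object of inference is the \emph{profile} $u\in\U^V$, where $u_v=\min(x_v,1)$. We consider two choices for the set $D$ of permitted excess activities.
\begin{itemize}
\item In the \emph{membership model}, $D=\{0\}\cup[1,\infty)$ and $\U=\{0,1\}$. Then $u$ is the indicator of the active set. This is the model of \citet{LGJ}, in units in which their gap $b-a$ is at least one.
\item In the \emph{graded model}, $D=[0,\infty)$ and $\U=[0,1]$. There is no gap, and $u$ records the activities themselves up to a cap, which we take as the unit.
\end{itemize}

\subsection{Adversarial leader}

The set of active vertices is fixed first. The adversary then sees the graph, this set, our algorithm and all random bits that the algorithm will use, and chooses $x_v\in D\setminus\{0\}$ at every active vertex. As in Section 2.1 of \citet{LGJ}, the adversary does not see the noise, which is independent of all these choices.

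\subsection{Global properties and polls}

\begin{definition}
A \emph{global property} is a function $f:\U^V\to[0,1]$ such that, for some probability vector $w$ on $V$,
\[
|f(u)-f(u')|\le\sum_v w_v|u_v-u'_v|\qquad\text{for all }u,u'.
\]
\end{definition}

The function may depend on the graph in any way. Typical weights are uniform or proportional to the degrees. The minimax risk is
\[
R(f,\sigma)=\inf_{\widehat f}\ \sup\ \E|\widehat f-f(u)|.
\]
The infimum is over randomized estimators. The supremum is over baselines, noise laws of variance at most $\sigma^2$, active sets satisfying Assumption~\ref{ass}, and adversaries.

A \emph{poll at rate $\lambda$} reveals each $u_v$ independently with probability $\lambda$. Its outcome is a vector $Y\in(\U\cup\{*\})^V$, where $*$ marks an unrevealed entry. Put
\[
\Pi(f,\lambda)=\inf_T\ \sup_{u\in\U^V}\E|T(Y)-f(u)|.
\]
By convexity and clipping, it suffices to consider deterministic $T$ with values in $[0,1]$.

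\begin{definition}
A sequence of properties $f_n$ is \emph{learnable} if $R(f_n,\sigma)\to0$ for every $\sigma>0$. It is \emph{pollable} if $\Pi(f_n,\lambda)\to0$ for every $\lambda>0$, or equivalently for some sequence $\lambda_n\to0$.
\end{definition}

\section{Scan-calibrated substitution estimators}\label{sec:est}

Let $Q$ be the grid of $q\ge2$ equally spaced points from $0$ to $1$. In the membership model we always take $q=2$. For $j\in Q$, let $\kappa_j(x)$ be the probability that unbiased random rounding of $\min(x,1)$ to an adjacent grid point gives $j$. The rounding error is at most $\iota$, where $\iota=0$ in the membership model and $\iota=1/(q-1)$ in the graded model.

Given a statistic $T$ of a poll at rate $\lambda$, define a polynomial in vectors $z_v\in\R^Q$ by
\begin{equation}\label{eq:g}
g_T(z)=\sum_{y\in(Q\cup\{*\})^V}T(y)\prod_{v:\,y_v=*}(1-\lambda)\prod_{v:\,y_v\ne*}\lambda z_v(y_v).
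\end{equation}
If the $\theta_v$ are probability vectors, then $g_T(\theta)$ is the mean of $T$ when independent labels with laws $\theta_v$ are polled. Write $\Var_\theta T$ for the corresponding variance.

We will evaluate $g_T$ at noisy vectors far outside the simplex, where it can be exponentially large. The next lemma shows that a small polling rate compensates for this, whatever the degree of $g_T$.

\begin{lemma}[Substitution]\label{lem:sub}
Let $Z_v\in\R^Q$ be independent random vectors whose coordinates sum to one and whose means $\theta_v$ have positive coordinates. Suppose that
\[
\lambda\sum_{j\in Q}\frac{\Var Z_v(j)}{\theta_v(j)}\le\beta\le1\qquad\text{for all }v.
\]
Then $\E g_T(Z)=g_T(\theta)$ and $\Var g_T(Z)\le\beta\Var_\theta T$ for every $T$.
\end{lemma}

It remains to construct suitable vectors $Z_v$ without knowing $H$. A \emph{filter} is an absolutely continuous function $\phi:\R\to\R$ with $\|\phi\|:=|\phi(-\infty)|+\int|\phi'|<\infty$. Its response under a law $H$, and its error for the level $j$, are
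\[
\phi^H(x)=\int\phi(x+z)\,H(dz),\qquad \err_j(\phi,H)=\sup_{x\in D}|\phi^H(x)-\kappa_j(x)|.
\]
The supremum over $D$ is what protects against the adversary. We have $\sup|\phi|\le\|\phi\|$, and integration by parts gives
\begin{equation}\label{eq:stab}
|\phi^H(x)-\phi^{H'}(x)|\le\|\phi\|\,\|H-H'\|_\infty .
\end{equation}

\begin{algorithm}[ht]
\caption{Substitution estimator, with parameters $T,\lambda,q,M$ and $r,\eta\in(0,1/2)$}\label{alg}
\begin{algorithmic}[1]
\STATE \textsf{Reserve.} Independently put each vertex in $V_1$ with probability $r$, in $V_2$ with probability $r$, and otherwise in neither.
\STATE \textsf{Scan.} For $B\in\mathcal B$, let $H_B$ be the empirical distribution function of the observations on $B\cap V_1$. Let $H^*=\max_B H_B$ pointwise, and let $B^*$ minimize $\|H^*-H_B\|_\infty$. In the \emph{basic} version, put $\widetilde H=H^*$. In the \emph{refined} version, let $\widetilde H$ be the empirical law on $B^*\cap V_2$.
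\STATE \textsf{Calibrate.} For $j\in Q$, choose a filter $\phi_j$ that minimizes $\err_j(\cdot,\widetilde H)$ to within $1/k$ subject to $\|\phi_j\|\le M$.
\STATE \textsf{Score.} Put $Z_v(j)=1/q$ on $V_1\cup V_2$. Elsewhere put
\[
Z_v(j)=\frac1q+(1-\eta)\Bigl(\phi_j(X_v)-\frac1q\sum_{i\in Q}\phi_i(X_v)\Bigr).
\]
\STATE \textsf{Substitute.} Output $\widehat f=g_T(Z)$, clipped to $[0,1]$.
\end{algorithmic}
\end{algorithm}

Algorithm~\ref{alg} describes the estimator. If an intersection in Step 2 is empty, the output is arbitrary. The filters form a separable normed space, so Step 3 can be made measurable by searching a fixed countable dense subset of the ball. By \eqref{eq:stab}, for every law $H'$ and every filter $\phi$ with $\|\phi\|\le M$,
\begin{equation}\label{eq:fit}
\err_j(\phi_j,H')\le\err_j(\phi,H')+2M\|\widetilde H-H'\|_\infty+1/k.
\end{equation}

\begin{proposition}\label{prop:plug}
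Let $f$ be a global property, and let $T\in[0,1]$ have worst-case polling error $\Pi_T$ at rate $\lambda$. Condition on $V_1$, $V_2$, the vector $x$, and the observations on $V_1\cup V_2$. If $\err_j(\phi_j,H)\le\eta/(4q)$ for all $j$, then
\[
\E|\widehat f-f(u)|\le\Pi_T+\iota+3\eta+w(V_1\cup V_2)+3qM\sqrt{\lambda/\eta}.
\]
\end{proposition}

\section{Consistency and optimal rates}\label{sec:results}

\subsection{Learnable properties}

\begin{theorem}\label{thm:main}
Consider either model on any sequence of graphs. Let $f_n$ be global properties whose weights satisfy $\min_{B\in\mathcal B}w(B)\to0$. The following are equivalent.
\begin{enumerate}
\item[(a)] The sequence $f_n$ is pollable.
\item[(b)] The sequence $f_n$ is learnable.
\item[(c)] For every known $\sigma$, the value $f_n(u)$ can be estimated consistently from $X\sim N(u,\sigma^2I)$, uniformly over profiles satisfying Assumption~\ref{ass}.
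\end{enumerate}
\end{theorem}

For uniform weights, the condition on $w$ says that $k=o(n)$. It is needed only for (c)$\Rightarrow$(a).

Neither the noise level nor the gap has to be known. Under (b), there is a sequence $\sigma_n\to\infty$ with $R(f_n,\sigma_n)\to0$. The corresponding estimators are consistent for every noise of finite variance. In the membership model, applying them to $\sqrt{\sigma_n}\,X$ gives consistency for every fixed positive gap as well.

\subsection{The price of unknown noise}

Call a sequence $f_n$ \emph{nondegenerate} if there are $p_n,p_n'\in[0,1]$ such that the means of $f_n$ under independent Bernoulli$(p_n)$ and Bernoulli$(p_n')$ labels stay bounded apart.

\begin{theorem}\label{thm:rate}
Consider the membership model on any sequence of graphs. Fix $\sigma>0$ and let $f_n$ be global properties.
\begin{enumerate}
\item[(i)] Suppose that $k\ge(\log n)^{1+\gamma}$ for a fixed $\gamma>0$. Let $\lambda=\lambda_n\to0$ and $N=\min(k,1/\lambda)$. Then
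\[
R(f_n,\sigma)\le\Pi(f_n,\lambda)+\exp\Bigl\{-(2-o(1))\sqrt{(\log N)/\sigma}\Bigr\}.
\]
\item[(ii)] If $k=o(n)$, the weights are uniform, and $f_n$ is nondegenerate, then
\[
R(f_n,\sigma)\ge\exp\Bigl\{-(2+o(1))\sqrt{(\log k)/\sigma}\Bigr\}.
\]
\end{enumerate}
\end{theorem}

For the fraction of active users, dividing the polled count by $\lambda n$ gives $\Pi\le(\lambda n)^{-1/2}$. The choice $\lambda=k^{-1}\exp\{(\log k)^{2/3}\}$ then yields the following.

\begin{corollary}\label{cor}
If $(\log n)^{1+\gamma}\le k=o(n)$, then on every graph the minimax risk for the fraction of active users is
\[
\exp\Bigl\{-(2+o(1))\sqrt{(\log k)/\sigma}\Bigr\}.
\]
\end{corollary}

The rate is set by the size of the inactive neighborhood, however large the rest of the network is. Its constant comes from the next inequality, which bounds the set of frequencies that a noise of given variance can erase. We write $\widehat\mu(t)=\int e^{itx}\mu(dx)$ for Fourier transforms.

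\begin{lemma}\label{lem:bohman}
If $H$ has variance at most $\sigma^2$, then $\{t\in\R:\widehat H(t)\ne0\}$ has Lebesgue measure at least $2\pi/\sigma$.
\end{lemma}

Equality holds for Bohman's density \eqref{eq:bohman}.

\subsection{Networks on which everything is learnable}

For two profiles on $G_n$, define
\[
\dist(u,u')=\frac1n\min_\pi\Bigl(|E\,\triangle\,\pi(E)|+\sum_v|u_v-u'_{\pi(v)}|\Bigr),
\]
where $\pi$ ranges over permutations of $V$. This pseudometric is the edit distance between the two labeled networks up to isomorphism. A property $f:\U^V\to[0,1]$ is \emph{structural} if it is $1$-Lipschitz for $\dist$. Structural properties are global, with uniform weights.

\begin{definition}
A component $C$ of a graph is \emph{$K$-frequent} if at least $K^{|C|}$ components of that graph are isomorphic to $C$. The sequence $G_n$ is \emph{repetitive} if, for all $\epsilon>0$, $K\ge1$ and all large $n$, one can delete at most $\epsilon n$ edges so that at least $(1-\epsilon)n$ vertices lie in $K$-frequent components.
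\end{definition}

\begin{theorem}\label{thm:graphs}
Consider the graded model on graphs of bounded degree, with $k=o(n)$. The following are equivalent.
\begin{enumerate}
\item[(a)] The sequence $G_n$ is repetitive.
\item[(b)] For every $\sigma$ there are estimators $\widehat u$ with $\E\dist(\widehat u,u)\to0$, uniformly over baselines, noise laws, active sets and adversaries.
\item[(c)] Every sequence of structural properties is learnable.
\end{enumerate}
\end{theorem}

Hyperfinite sequences, which split into pieces of bounded size after deletion of $\epsilon n$ edges, are repetitive. They include boxes in $\mathbb Z^d$ and planar graphs of bounded degree \citep{LT}. Expanders are not repetitive. In between, consider $n/\ell$ copies of an $\ell$-vertex expander joined in a chain, with $\ell\to\infty$. This sequence is never hyperfinite, and it is repetitive exactly when $\ell=o(\log n)$.

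\section{Examples and computation}\label{sec:examples}

All three examples are in the membership model.

\begin{example}[Links between the camps]
Let $f(u)=(2|E|)^{-1}\sum_{vv'\in E}|u_v-u_{v'}|$, with weights proportional to the degrees. Summing over fully polled edges and dividing by $\lambda^2$ gives an unbiased estimator with variance at most $\lambda^{-4}\max_v w_v$. Thus $f$ is learnable on every graph of maximum degree $o(|E|)$. On regular graphs with $(\log n)^{1+\gamma}\le k\le n^{1/5}$, Theorem~\ref{thm:rate} with $\lambda=1/k$ gives the same rate as in Corollary~\ref{cor}.
\end{example}

\begin{example}[Number of communities]
Let the degrees be at most a constant $\Delta$. The number of connected components of the active subgraph, divided by $\Delta n$, is a global property. At most $n/\ell$ components have more than $\ell$ vertices. The others can be counted without bias, with variance $O_{\ell,\lambda,\Delta}(n)$, by reweighting those that are polled together with all their neighbors. Hence this property is learnable.
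\end{example}

\begin{example}[A property that cannot be learned]
Let $nf(u)$ be the least number of vertices whose removal makes the active subgraph bipartite. We adapt the parity construction of \citet{GR02}. Take a cubic graph on $m$ vertices with girth at least $c\log m$, and replace each edge by two paths, of lengths $2$ and $3$. Given a bit $s_e$ for each original edge, activate the original vertices and the paths of length $2+s_e$.

If $s_{vv'}=z_v+z_{v'}\bmod2$ for uniformly random bits $z_v$, then $f=0$. If the $3m/2$ bits $s_e$ are uniform, then with high probability $s$ differs from each of these at most $2^m$ patterns in a positive fraction of places. A removed vertex affects at most three edges, so $f$ is then bounded away from zero.

A poll meets the interior of the paths replacing a given edge with probability at most $3\lambda$. The expected number of original cycles with all edges met is at most $m\sum_{\ell\ge c\log m}(9\lambda)^\ell$, which tends to zero for small $\lambda$. On a forest, the two laws of $s$ coincide. Thus $f$ is not pollable. For $k=o(n)$, it cannot be learned even under known Gaussian noise of large enough variance.
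\end{example}

\paragraph{Computation and scope.}
The scan needs only the sorted observations in each neighborhood, and each score uses one observation. If $T$ is a sum of local terms, so is $g_T$. For general $T$ the sum \eqref{eq:g} has exponentially many terms, and we make no claim about running time. The implication (c)$\Rightarrow$(a) of Theorem~\ref{thm:graphs} uses finitely many activity levels, so it respects a positive gap. We do not know whether two levels suffice for it.

\appendix
\section*{Appendix}
\section{Proofs}

Let $\mathcal H_\sigma$ be the set of centered laws with variance at most $\sigma^2$. It is weakly compact. Translating a filter does not change its norm, so we may assume $H\in\mathcal H_\sigma$ whenever we prove that a filter exists.

\subsection{Substitution}

\begin{proof}[Proof of Lemma~\ref{lem:sub}]
Let the $Y_v$ be independent, with $P(Y_v=*)=1-\lambda$ and $P(Y_v=j)=\lambda\theta_v(j)$. Define $\mathcal K_v:L^2(Y_v)\to L^2(Z_v)$ by
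\[
\mathcal K_vt=(1-\lambda)t(*)+\lambda\sum_jt(j)Z_v(j).
\]
Then $g_T(Z)=(\bigotimes_v\mathcal K_v)T$ and $\mathcal K_v1=1$. If $\E t(Y_v)=0$, then $\mathcal K_vt=\lambda\sum_jt(j)(Z_v(j)-\theta_v(j))$. This has mean zero, and by Cauchy--Schwarz,
\[
\E(\mathcal K_vt)^2\le\lambda^2\sum_j\theta_v(j)t(j)^2\sum_j\frac{\Var Z_v(j)}{\theta_v(j)}\le\beta\,\E t(Y_v)^2.
\]
Write the Hoeffding decomposition $T=\sum_{I\subseteq V}T_I$, in which $T_I$ depends only on $Y_I$ and is centered in each of these variables. The image of $T_I$ depends only on $Z_I$ and is centered in each of them, so the images are orthogonal. Operator norms multiply under tensor products of Hilbert spaces. Hence the mean of $g_T(Z)$ is $T_\emptyset=g_T(\theta)$, and its variance is at most $\sum_{I\ne\emptyset}\beta^{|I|}\E T_I^2\le\beta\Var_\theta T$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:plug}]
Conditionally, the $Z_v$ are independent and their coordinates sum to one. For an unreserved vertex, since $\sum_j\kappa_j=1$, the mean $\theta_v$ satisfies
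\[
\Bigl|\theta_v(j)-\frac\eta q-(1-\eta)\kappa_j(x_v)\Bigr|\le\frac\eta{2q}.
\]
Thus $\theta_v(j)\ge\eta/(2q)$ and $\sum_j|\theta_v(j)-\kappa_j(x_v)|\le3\eta$. Draw independent labels $y_v\sim\theta_v$. Then
\begin{equation}\label{eq:labels}
\E|y_v-u_v|\le\iota+3\eta+\one\{v\in V_1\cup V_2\}.
\end{equation}
Since $g_T(\theta)$ is the mean of $T$ on a poll of $y$,
\[
|g_T(\theta)-f(u)|\le\Pi_T+\E|f(y)-f(u)|\le\Pi_T+\iota+3\eta+w(V_1\cup V_2).
\]
Also $\Var Z_v(j)\le4M^2$. Put $\beta=8q^2M^2\lambda/\eta$. If $\beta>1$, the claim is trivial. Otherwise Lemma~\ref{lem:sub} gives $\E|g_T(Z)-g_T(\theta)|\le\sqrt\beta$. Clipping cannot increase the error.
\end{proof}

\subsection{Calibration and the proof of Theorem~\ref{thm:main}}

We use a standard fact about $m$ independent real variables, not necessarily identically distributed. The uniform distance between their empirical distribution function and its mean has expectation at most $4/\sqrt m$, by symmetrization and Doob's inequality. By the bounded differences inequality, it exceeds $4/\sqrt m+t$ with probability at most $e^{-2mt^2}$.

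\begin{lemma}\label{lem:scan}
Suppose that $\delta:=\sqrt{\log n/(rk)}\to0$. With probability $1-O(1/n)$, all sets $B\cap V_i$ have at least $rk/2$ elements and $\|H^*-H\|_\infty\le C\delta$. In the membership model, on the same event, the proportion of active vertices in $B^*\cap V_2$ is at most $C_\sigma\delta$.
\end{lemma}

\begin{proof}
The active set does not depend on $V_1,V_2$. Apply Bernstein's inequality and a union bound to the sets $B\in\mathcal B$ and to their active parts. With probability $1-O(1/n)$, each such set $S$ satisfies $\bigl||S\cap V_i|-r|S|\bigr|\le C\delta rk$ for $i=1,2$. This gives the first claim. It also shows that the active proportions in $B\cap V_1$ and $B\cap V_2$ differ by $O(\delta)$.

Condition on $V_1,V_2$ and $x$, and let $\overline H_B$ be the mean of $H_B$. With probability $1-O(1/n)$ we have $\|H_B-\overline H_B\|_\infty\le C\delta$ for all $B$. The shifts are nonnegative, so $\overline H_B\le H$, with equality for $B_0$. Therefore $\|H^*-H\|_\infty\le C\delta$. Comparing $B^*$ with $B_0$ gives $\|H-\overline H_{B^*}\|_\infty\le4C\delta$.

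Let $p$ be the active proportion in $B^*\cap V_1$. In the membership model,
\[
H(z)-\overline H_{B^*}(z)\ge p\,(H(z)-H(z-1))\qquad\text{for all }z.
\]
By Chebyshev's inequality, some interval $(z-1,z]$ has $H$-mass at least $3/(4\lceil4\sigma\rceil)$. Hence $p\le C_\sigma\delta$, and the bound carries over to $B^*\cap V_2$.
\end{proof}

\begin{lemma}\label{lem:dense}
For all $\sigma,q$ and $\epsilon>0$ there is an $M$ with the following property. For every $H$ of variance at most $\sigma^2$ and every $j\in Q$, some filter satisfies $\|\phi\|\le M$ and $\sup_{x\ge0}|\phi^H(x)-\kappa_j(x)|<\epsilon$.
\end{lemma}

\begin{proof}
Fix $H\in\mathcal H_\sigma$. We claim that the responses of filters in $\R+C_c^\infty(\R)$ are dense in $C[0,\infty]$. Let a finite signed measure on $[0,\infty]$ annihilate them, and let $\mu$ be its restriction to $[0,\infty)$. Testing with $C_c^\infty$ gives $H*\mu=0$. Thus $\widehat\mu$ vanishes on an interval around zero. But $\widehat\mu$ is analytic in the upper half-plane and continuous up to the boundary, so it vanishes identically by Schwarz reflection. Testing with constants then shows that there is no mass at $\infty$. The claim follows from the Hahn--Banach theorem.

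In particular, some such filter approximates $\kappa_j$ to within less than $\epsilon$. Its translates are uniformly bounded and uniformly Lipschitz, so it works for all laws in a weak neighborhood of $H$. Finitely many such neighborhoods cover $\mathcal H_\sigma$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
(a)$\Rightarrow$(b). Fix $\sigma,q,\eta,r$, and take $M$ from Lemma~\ref{lem:dense} with $\epsilon=\eta/(8q)$. Run the basic version of Algorithm~\ref{alg}. By Lemma~\ref{lem:scan} and \eqref{eq:fit}, the hypothesis of Proposition~\ref{prop:plug} holds with probability $1-o(1)$, uniformly over the model. For every fixed $\lambda$ we can choose $T$ with $\Pi_T\to0$. Hence
\[
\limsup_nR(f_n,\sigma)\le\iota+3\eta+2r+3qM\sqrt{\lambda/\eta}.
\]
Let $\lambda\to0$, then $\eta,r\to0$, and, in the graded model, $q\to\infty$.

(b)$\Rightarrow$(c). The model in (c) is a special case of \eqref{eq:model}.

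(c)$\Rightarrow$(a). Fix $\lambda\in(0,1)$. For large $\sigma$, the pointwise infimum of the densities of $N(x,\sigma^2)$ over $x\in[0,1]$ has mass at least $1-\lambda$. We can therefore write
\[
N(x,\sigma^2)=(1-\lambda)P_*+\lambda P_x,\qquad x\in[0,1],
\]
for probability laws $P_*$ and $P_x$. Let $B\in\mathcal B$ have the least weight, and let $u'$ be $u$ with its entries on $B$ set to zero. A poll of $u$ determines a poll $Y'$ of $u'$. Drawing $X_v\sim P_{Y'_v}$ independently produces $X\sim N(u',\sigma^2I)$. The profile $u'$ satisfies Assumption~\ref{ass}, and $|f_n(u)-f_n(u')|\le w(B)\to0$. Thus $\Pi(f_n,\lambda)\to0$.
\end{proof}

\subsection{The support of a characteristic function}

\begin{proof}[Proof of Lemma~\ref{lem:bohman}]
We may assume that $\varepsilon\sim H$ is centered. Put $\Omega=\pi/\sigma$ and $\mathcal S=\{t>0:\widehat H(t)\ne0\}$. By symmetry, it suffices to prove $|\mathcal S|\ge\Omega$.

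The inequality $\cos y\ge\pi/4-y^2/\pi$ holds for all real $y$. For $|y|\le\pi$ it is the tangent line inequality at $s=\pi^2/4$ for the convex function $\cos\sqrt s$ on $[0,\pi^2]$. For $|y|>\pi$ the right side is below $-1$. Taking $y=t\varepsilon$ and expectations gives $(0,\Omega/2)\subseteq\mathcal S$.

Next, we show that almost every $\omega\in(\Omega/2,\Omega)$ has an integer multiple in $\mathcal S$. The function $\widehat H$ is $C^2$. A zero at which its first or second derivative is nonzero is isolated, so there are only countably many such zeros. Discard the countably many $\omega$ that have one of them as a multiple. If a remaining $\omega$ has no multiple in $\mathcal S$, then $\widehat H(j\omega)=\widehat H''(j\omega)=0$ for all integers $j\ne0$. Consequently
\[
\E P(\varepsilon)=1,\qquad \E\,\varepsilon^2P(\varepsilon)=\E\,\varepsilon^2
\]
for every trigonometric polynomial $P$ with period $2\pi/\omega$ and average one. By uniform approximation, the same holds for continuous periodic $P$ with average one. Choose $P\ge0$ supported arbitrarily close to the odd multiples of $\pi/\omega$. This gives $\sigma^2\ge(\pi/\omega)^2$, contradicting $\omega<\Omega$.

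It follows that
\[
\frac\Omega2\le\sum_{j\ge1}\int_{\Omega/2}^{\Omega}\one_{\mathcal S}(j\omega)\,d\omega
=\int_{\mathcal S\cap(\Omega/2,\infty)}\ \sum_{t/\Omega<j<2t/\Omega}\frac1j\ dt .
\]
If $j_0$ is the least index in the inner sum, all indices are below $2j_0$, so the sum is at most one. Thus $|\mathcal S\cap(\Omega/2,\infty)|\ge\Omega/2$. Adding the interval $(0,\Omega/2)$ completes the proof.
\end{proof}

\subsection{An extremal family of measures}

Both parts of Theorem~\ref{thm:rate} use the following construction of an outer function. Let $\chi\in C_c^\infty(\R)$ be even and nonzero, with $0\le\chi\le1$. For $L\in\R$, put
\[
\alpha=\frac1\pi\int\chi,\qquad h(x)=\frac{\one\{x\ge0\}}\pi\int\chi(t)\cos(tx)\,dt,\qquad
O_L=\delta_0+\sum_{j\ge1}\frac{L^j}{j!}\,h^{*j}.
\]
Then $O_L$ is a finite signed measure on $[0,\infty)$. Fourier inversion gives $\operatorname{Re}\widehat h=\chi$, so
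\[
\widehat O_L=e^{L\widehat h},\qquad|\widehat O_L|=e^{L\chi},\qquad O_L*O_{-L}=\delta_0 .
\]
Since $h$ is the restriction of a Schwartz function, $\widehat h$ and all its derivatives belong to $L^2\cap L^\infty$.

\begin{lemma}\label{lem:outer}
Put $\Lambda=\alpha L$. There are $c,C>0$, depending on $\chi$, such that for large $L$:
\begin{enumerate}
\item[(i)] $|O_L|([0,1])\le e^{2\sqrt\Lambda}$;
\item[(ii)] $\int_{[0,1]}(1-x)\,O_L(dx)\ge c\Lambda^{-3/4}e^{2\sqrt\Lambda}$;
\item[(iii)] $\int(1+x)^5\,|O_{-L}|(dx)\le CL^6$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) Since $|h|\le\alpha$, we have $\int_0^1|h^{*j}|\le\alpha^j/j!$. Moreover, $\sum_j\Lambda^j/(j!)^2\le e^{2\sqrt\Lambda}$.

(ii) We have $h(0)=\alpha$ and $h'(0+)=0$. Three integrations by parts give
\[
\mathcal L(s):=\int_0^\infty h(x)e^{-sx}\,dx=\alpha/s+O(|s|^{-3}),\qquad\operatorname{Re}s>0.
\]
By Laplace inversion, the integral in (ii) equals
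\[
\frac1{2\pi i}\int_{\operatorname{Re}s=\sqrt\Lambda}e^{s+L\mathcal L(s)}\,\frac{ds}{s^2}.
\]
On this line, $e^{L\mathcal L(s)}=e^{\Lambda/s}(1+O(\Lambda^{-1/2}))$ and $|e^{s+\Lambda/s}|\le e^{2\sqrt\Lambda}$. Also $\int|s|^{-2}|ds|=\pi/\sqrt\Lambda$. Expanding $e^{\Lambda/s}$, we find that the integral is
\[
\sum_{j\ge0}\frac{\Lambda^j}{j!\,(j+1)!}+O\bigl(\Lambda^{-1}e^{2\sqrt\Lambda}\bigr).
\]
The sum is $\Lambda^{-1/2}I_1(2\sqrt\Lambda)$, where $I_1$ is the modified Bessel function. The claim follows from $I_1(z)\sim e^z/\sqrt{2\pi z}$.

(iii) The function $O_{-L}-\delta_0$ has Fourier transform $e^{-L\widehat h}-1$. Since $\operatorname{Re}\widehat h\ge0$, this is at most $L|\widehat h|$ in modulus, and its first six derivatives have $L^2$ norm $O(L^6)$. By Plancherel's theorem, $\|(1+x)^6(O_{-L}-\delta_0)\|_2=O(L^6)$. Now apply Cauchy--Schwarz.
\end{proof}

\subsection{The upper bound in Theorem~\ref{thm:rate}}

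In the membership model, $\kappa_0(x)=\one\{x=0\}$ on $D$, and $\err_1(\phi,H)=\err_0(1-\phi,H)$.

\begin{proposition}\label{prop:filter}
Fix $\sigma$ and $\epsilon\in(0,1)$. For all sufficiently large $M$, every $H$ of variance at most $\sigma^2$ admits a filter with $\|\phi\|\le M$ and
\[
\err_0(\phi,H)\le\exp\Bigl\{-(2-\epsilon)\sqrt{2(\log M)/\sigma}\Bigr\}.
\]
\end{proposition}

\begin{proof}
Let $H_0\in\mathcal H_\sigma$. By Lemma~\ref{lem:bohman}, there are even functions $\chi,\chi_1\in C_c^\infty$, with values in $[0,1]$ and support in $\{\widehat H_0\ne0\}$, such that $\chi_1=1$ on $\supp\chi$ and $2\sqrt\alpha>(2-\epsilon)\sqrt{2/\sigma}$. For all $H$ in a weak neighborhood of $H_0$, the function $|\widehat H|$ is bounded below on $\supp\chi_1$ by a positive constant. By compactness, it suffices to prove the claim uniformly in this neighborhood.

Let $L=\log M$, $\psi(y)=(1-|y-1|)_+$ and $J=O_L*\psi$. Then $J(y)=0$ for $y\le0$, and $J(1)$ is the integral in Lemma~\ref{lem:outer}(ii). Thus $J(1-x)/J(1)=\one\{x=0\}$ on $D$. Define the real function
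\[
\phi(z)=\frac1{2\pi J(1)}\int\frac{\chi_1(t)\widehat J(t)}{\widehat H(t)}\,e^{it(z-1)}\,dt .
\]
Taking the response cancels $\widehat H$. Since $|\widehat J|=e^{L\chi}|\widehat\psi|$ and $\chi=0$ wherever $\chi_1\ne1$, Fourier inversion gives
\[
\Bigl|\phi^H(x)-\frac{J(1-x)}{J(1)}\Bigr|\le\frac1{2\pi J(1)}\int(1-\chi_1)|\widehat J|\le\frac{\|\widehat\psi\|_1}{2\pi J(1)}=\frac1{J(1)} .
\]
Lemma~\ref{lem:outer}(ii) now gives the error bound.

The function $t\chi_1\widehat J/\widehat H$ has fixed compact support and $C^1$ norm $O(Le^L)$, because $|\widehat H'|\le\sigma$. Plancherel's theorem and Cauchy--Schwarz give $\int|\phi'|\le CLe^L/J(1)$, which is at most $M$ for large $L$. Finally, $\phi(-\infty)=0$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:rate}(i)]
Fix $\epsilon\in(0,1)$ and put
\[
r=\exp\{-(\log N)^{2/3}\},\qquad M=r^3\sqrt N,\qquad e_0=\exp\Bigl\{-(2-\epsilon)\sqrt{(\log N)/\sigma}\Bigr\}.
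\]
Then $1/k\le r=o(e_0)$ and $2\log(M-1)\sim\log N$. By Proposition~\ref{prop:filter}, there is a filter $\phi$ with $\|\phi\|\le M-1$ and $\err_0(\phi,H)\le e_0$. So $\phi$ and $1-\phi$ are admissible in Step 3 for the levels $0$ and $1$.

Run the refined version of Algorithm~\ref{alg}, with $\Pi_T\le\Pi(f_n,\lambda)+r$. Since $\log n\le k^{1/(1+\gamma)}$ and $1/r=k^{o(1)}$, the quantity $\delta$ in Lemma~\ref{lem:scan} is $o(r)$. Let $\nu$ be the empirical law of the shifts $x_v$ on $B^*\cap V_2$. With probability $1-O(1/n)$, this set has at least $rk/2$ elements and $p:=1-\nu\{0\}\le r$.

The choice of $B^*$ does not involve the noise on $V_2$. Conditionally on this choice, on the reserved sets and on $x$, the mean of $\widetilde H$ is therefore $H'=H*\nu$. By Markov's inequality,
\[
P\bigl(M\|\widetilde H-H'\|_\infty>r\bigr)\le\frac{CM}{r\sqrt{rk}}\le Cr^{3/2}.
\]

We next compare errors under $H$ and $H'$ without losing a factor $M$. For any filter $\varphi$, put $e(x)=\varphi^H(x)-\one\{x=0\}$, and define $e'$ in the same way from $H'$. Since $D+D\subseteq D$,
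\[
e'(x)=(1-p)e(x)+\int_{[1,\infty)}e(x+y)\,\nu(dy)-p\,\one\{x=0\},\qquad x\in D.
\]
Taking suprema over $D$ gives
\[
\err_0(\varphi,H')\le\err_0(\varphi,H)+p,\qquad(1-2p)\err_0(\varphi,H)\le\err_0(\varphi,H')+p .
\]
The same inequalities hold for $\err_1$. Apply the first to $\phi$ and $1-\phi$, then \eqref{eq:fit}, and then the second to the fitted filters. For large $n$, with probability $1-O(r)$, we obtain $\err_j(\phi_j,H)\le2e_0$ for $j=0,1$.

Use Proposition~\ref{prop:plug} with $\eta=16e_0$. We have $\E w(V_1\cup V_2)=2r$ and $M\sqrt{\lambda/\eta}\le r^3/\sqrt\eta\le r$. The risk is therefore at most $\Pi(f_n,\lambda)+O(e_0)$. Since $\epsilon$ was arbitrary, (i) follows.
\end{proof}

\subsection{The lower bound in Theorem~\ref{thm:rate}}

\begin{proof}[Proof of Theorem~\ref{thm:rate}(ii)]
Fix $B_0\in\mathcal B$. We construct two models whose observations have the same law outside $B_0$ and nearly the same law on $B_0$.

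Fix $\epsilon>0$ and $\Omega>\pi/\sigma$, and put $L=(\frac12+\epsilon)\log k$. Choose $\chi$ equal to one on a neighborhood of $[-\Omega,\Omega]$. Choose an even $\chi_0\in C_c^\infty$ equal to one on $[-\Omega,\Omega]$ and supported where $\chi=1$. By the choice of $\Omega$ and $\chi$, the number $\alpha$ can be made arbitrarily close to $2/\sigma$.

\emph{A perturbation of the activities.} Let
\[
\tau=O_{-L}*\bigl(O_L|_{[0,1)}\bigr)*(\delta_0-\delta_1).
\]
This measure has total mass zero. Since $O_{-L}*O_L=\delta_0$, it has the form $\delta_0+\tau_1$ with $\tau_1$ supported on $[1,\infty)$. In particular, the total variation $\|\tau_1\|$ is at least one. By Lemma~\ref{lem:outer},
\begin{equation}\label{eq:gamma}
\Gamma:=\int(1+x)^5\,|\tau|(dx)\le CL^6e^{2\sqrt{\alpha L}}=e^{o(L)}.
\end{equation}
On $\supp\chi_0$ we have $|\widehat O_{-L}|=e^{-L}$. Hence $\widehat\tau$ and its first five derivatives are at most $e^{-L+o(L)}$ in modulus there.

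\emph{Two activity laws.} Let $m(p)$ be the mean of $f_n$ when the labels are zero on $B_0$ and independent Bernoulli$(p)$ elsewhere. The function $m$ is $1$-Lipschitz. By nondegeneracy and $k=o(n)$, its oscillation is at least $4c$ for some fixed $c>0$ and all large $n$. Its oscillation on $[c,1-c]$ is then at least $2c$. Put $d=c/(4\Gamma)$. Moving in steps of length $d$ between points attaining this oscillation, we find $p\in[c,1-c]$ with
\begin{equation}\label{eq:sep}
|m(p)-m(p-d)|\ge cd .
\end{equation}
Let $\rho$ be the geometric law on $\{0,1,2,\dots\}$ with $\rho\{0\}=(1-p)/(1-c/4)$. Define
\[
\mu=\Bigl(1-\frac c4\Bigr)\rho+\frac c4\,\frac{|\tau_1|}{\|\tau_1\|},\qquad\mu'=\mu+d\tau .
\]
Both are probability laws on $D$, because $d\|\tau_1\|\le c/4$. Their atoms at zero are $1-p$ and $1-p+d$. Since $|\widehat\rho|\ge\rho\{0\}/2$, we have $|\widehat\mu|\ge(1-p)/2-c/4\ge c/4$. The fifth moment of $\mu$ is $O(\Gamma)$.

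\emph{Two noise laws.} The density
\begin{equation}\label{eq:bohman}
\mathsf b(z)=\frac{4\pi\Omega\cos^2(\Omega z/2)}{(\pi^2-\Omega^2z^2)^2}
\end{equation}
of \citet{Boh} has variance $\pi^2/\Omega^2<\sigma^2$. Its characteristic function is $(1-|t|/\Omega)\cos(\pi t/\Omega)+\pi^{-1}\sin(\pi|t|/\Omega)$ on $[-\Omega,\Omega]$ and zero elsewhere. Mix $\mathsf b$ with its translate by $\pi/\Omega$, giving the translate a small fixed weight. The resulting law $H'$ has second moment below $\sigma^2$, and $\widehat{H'}$ vanishes outside $[-\Omega,\Omega]$. Since $\cos^2+\sin^2=1$, its density $\mathsf h$ is bounded above and below by positive multiples of $(1+|z|)^{-4}$. In particular,
\[
\mathsf h(z-y)\le C\,\mathsf h(z)(1+|y|)^4 .
\]

Define a real function $\zeta$ by $\widehat\zeta=d\chi_0\widehat\tau/\widehat\mu$. This transform has fixed compact support, and it and its first five derivatives are at most $e^{-L+o(L)}$ in modulus. Plancherel's theorem and Cauchy--Schwarz give $\int(1+|y|)^4|\zeta(y)|\,dy\le e^{-L+o(L)}$. Therefore
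\[
|\mathsf h*\zeta|\le\xi\,\mathsf h,\qquad\xi=e^{-L+o(L)}.
\]
Also $\int\zeta=0$, because $\widehat\tau(0)=0$. For large $n$, the function $\mathsf h+\mathsf h*\zeta$ is thus the density of a law $H$ with variance at most $\sigma^2$. Taking Fourier transforms shows that
\begin{equation}\label{eq:same}
H*\mu=H'*\mu'.
\end{equation}

\emph{Conclusion.} In the first model, $a+\varepsilon_v$ has law $H$, and the shifts are zero on $B_0$ and independent with law $\mu$ elsewhere. In the second model, use $H'$ and $\mu'$. By \eqref{eq:same}, the laws of the observations differ only on $B_0$. Their chi-square divergence is at most $(1+\xi^2)^k-1$, which tends to zero by the choice of $L$.

In the two models, $f_n(u)$ has means $m(p)$ and $m(p-d)$. Its variance is at most $1/n$ by the Efron--Stein inequality. Le Cam's two-point bound and \eqref{eq:sep} give
\[
R(f_n,\sigma)\ge\bigl(\tfrac12-o(1)\bigr)cd-n^{-1/2}.
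\]
By \eqref{eq:gamma}, $d\ge c'L^{-6}e^{-2\sqrt{\alpha L}}=k^{-o(1)}$, so the last term is negligible. Since $\alpha(\frac12+\epsilon)$ can be made arbitrarily close to $1/\sigma$, (ii) follows.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:graphs}}

\begin{proof}
(a)$\Rightarrow$(b). Fix $q,\eta,r$ and $\epsilon\in(0,1)$, and construct the scores as in the proof of Theorem~\ref{thm:main}. Condition as in Proposition~\ref{prop:plug}, whose hypothesis holds with probability $1-o(1)$. The $Z_v$ are independent, and their coordinates are at most $M_1=2M+1$ in absolute value. Let $y_v\sim\theta_v$ be the independent labels in \eqref{eq:labels}.

Apply repetitiveness with $K=(qM_1/\epsilon)^2$. Consider a $K$-frequent type of component, with $\ell$ vertices and $m\ge K^\ell$ copies. Identify each copy with a fixed representative. For a pattern $s\in Q^\ell$, let $c_s(y)$ count the copies on which $y$ equals $s$, and put
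\[
\widehat c_s=\sum_{\text{copies }C}\ \prod_{v\in C}Z_v(s_v).
\]
The variables $\widehat c_s$ and $c_s(y)$ have the same mean, and each has variance at most $mM_1^{2\ell}$. Thus
\[
\E\sum_s|\widehat c_s-c_s(y)|\le2\sqrt m\,(qM_1)^\ell\le2\epsilon m .
\]
Choose $\widehat u\in Q^V$ to minimize $\sum_s|\widehat c_s-c_s(\widehat u)|$ for every frequent type, and set it to zero on the other components. Then $\E\sum_s|c_s(\widehat u)-c_s(y)|\le4\epsilon m$. A permutation of the copies therefore matches $\widehat u$ with $y$ on all but at most $2\epsilon m$ copies in expectation.

Together, these permutations form an automorphism $\pi$ of the graph left after the deletions, so $|E\,\triangle\,\pi(E)|\le2\epsilon n$. At most $\epsilon n$ vertices lie outside frequent components. Combining these bounds with \eqref{eq:labels},
\[
\E\dist(\widehat u,u)\le5\epsilon+\iota+3\eta+2r+o(1).
\]
A diagonal choice of the parameters proves (b).

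(b)$\Rightarrow$(c). Use the estimator $f_n(\widehat u)$.

(c)$\Rightarrow$(a). Suppose that (a) fails for some $\epsilon$ and $K$, along a subsequence. Then, in every graph $G'$ obtained by deleting at most $\epsilon n$ edges, the union $W$ of the components that are not $K$-frequent has more than $\epsilon n$ vertices.

Let $\Delta$ bound the degrees. A connected graph with $\ell$ vertices has at most $\ell(\Delta!)^\ell\le(2\Delta!)^\ell$ automorphisms, as one sees by choosing the image of a root and exploring outwards. A type with $m<K^\ell$ copies therefore has at most $m!\,(2\Delta!)^{\ell m}\le(2K\Delta!)^{\ell m}$ automorphisms in total. Hence
\begin{equation}\label{eq:aut}
|\operatorname{Aut}(G'[W])|\le(2K\Delta!)^{|W|}.
\end{equation}

Take $q\ge8K\Delta!$, and let $u,u'$ be independent and uniform on $Q^V$. Suppose that $\dist(u,u')\le t/q$, where $0<t\le\epsilon$. A minimizing permutation $\pi$ then has $u_v=u'_{\pi(v)}$ outside a set of at most $tn$ vertices. It is an isomorphism from $G'=(V,E\cap\pi^{-1}E)$ to $G''=(V,E\cap\pi E)$, and each of these graphs omits at most $tn$ edges of $G_n$.

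There are at most $e^{\vartheta(t)n}$ choices for $G'$, $G''$ and the exceptional vertices, where $\vartheta(t)\to0$ as $t\to0$. Given these, $\pi(W)$ is determined, and \eqref{eq:aut} bounds the number of possible restrictions of $\pi$ to $W$. Each restriction matches the labels outside the exceptional set with probability at most $q^{-|W|+tn}$. For a sufficiently small fixed $t$, we obtain
\begin{equation}\label{eq:far}
P\bigl(\dist(u,u')\le t/q\bigr)\le e^{\vartheta(t)n}q^{tn}4^{-\epsilon n}\le2^{-\epsilon n}.
\end{equation}

Draw two lists $\mathcal A,\mathcal A'$, each consisting of $m_0=\lceil2^{\epsilon n/3}\rceil$ independent uniform profiles. By \eqref{eq:far}, with probability tending to one, every member of $\mathcal A$ is at distance more than $t/q$ from every member of $\mathcal A'$.

For a fixed $S\subseteq V$, the empirical law of the restrictions of either list to $S$ has expected $\ell_1$ distance at most $\sqrt{q^{|S|}/m_0}$ from the uniform law. Averaging over the polled set gives at most $e^{\lambda\sqrt q\,n}/\sqrt{m_0}$, which tends to zero for a small fixed $\lambda$. We can therefore fix two separated lists such that polls of their uniformly chosen members have total variation distance $o(1)$.

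The structural property $f_n=\dist(\cdot,\mathcal A)$ is zero on $\mathcal A$ and exceeds $t/q$ on $\mathcal A'$. It is not pollable, so by Theorem~\ref{thm:main} it is not learnable.
\end{proof}

\end{document}
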